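# Tight Adaptivity Bounds for Robust Causal Bandits with Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much adaptivity a causal bandit (CB) algorithm needs in order to withstand model fluctuations. The setting is that of Yan, Mukherjee, Varıcı and Tajer: a linear structural equation model (SEM) with in-degree $d$, depth $L$, horizon $T$, and a deviation budget $C$ at every node. Their bounds place the cost of deviations between $\Omega(d^{L/2}C)$ and $\tilde{\mathcal O}(d^{L-1/2}C)$, and their algorithm re-plans in every round. We show that, over a wide range of $K$, every algorithm that plans only $K$ times has worst-case regret at least
$$d^{L/2}\,C\,\exp\Big((1-o(1))\sqrt{L\ln(2d)\,\ln(T/C)/K}\Big).$$
This holds even if the algorithm randomizes and chooses its planning times from the data. On trees with $C\ge T^{3/4}$, we give an algorithm that matches the bound, including the constant in the exponent. Approaching $d^{L/2}C$ therefore takes about $L\cdot\ln(T/C)$ rounds of adaptivity, the product of the depth and the log-horizon.

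## I. Motivation and Overview

In a causal bandit, a learner repeatedly intervenes on a causal network, observes its nodes, and tries to maximize the value of a reward node [4]. Yan et al. [1], [2] introduced a version in which the weights of a linear SEM fluctuate over time. In [1], they bound the regret of their Robust-LCB algorithm by $\tilde{\mathcal O}(d^{L-1/2}(\sqrt T+C))$. Their lower bound has the deviation term $d^{L/2}C$.

**Motivation.** Robust-LCB optimizes over all interventions after every observation. Experiments on causal systems are often run in a few large batches, so one would like to improve both the coefficient of $C$ and the number of planning steps.

Related problems suggest that few steps should suffice. Stochastic bandits need $\mathcal O(\log\log T)$ batches [8], [9]. Corrupted linear bandits are solved optimally with $\mathcal O(\log T)$ doubling epochs [7]. In tabular reinforcement learning, the depth enters the number of batches additively [10]. We show that in robust CBs the two improvements conflict.

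**Contributions.** (1) We lower bound the regret of every $K$-stage policy (Theorem 3). Coming within a factor $e^\alpha$ of $d^{L/2}C$ requires on the order of
$$\frac{\ln(T/C)}{\alpha}\Big(1+\frac{L\ln d}{\alpha}\Big)$$
stages. For fixed $K$, the bound can exceed that of [1], [2] by a factor exponential in $L$. (2) We give a matching algorithm for trees when $C\ge T^{3/4}$ (Theorem 2 and Corollary 4). (3) We show that the obstruction persists when every node has noise of constant variance (Theorem 5). (4) For identifying a good intervention in $K$ stages, we show that the coefficient of $C/T$ is $d^{L/2}(2d)^{L/(2K)}$ (Theorem 6).

**Related literature.** CBs with linear SEMs are studied in [3], [5], and corrupted linear bandits in [6], [7]. The closest work on batches is [11], which treats corrupted multi-armed bandits and has no causal depth. Adaptivity lower bounds for uncorrupted reinforcement learning appear in [10], [12]. We know of no earlier adaptivity bound for robust CBs.

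We use several known ideas. Misspecification can hide a signal and be amplified by the square root of a dimension [13], [14]. Random sampling within an epoch averages out corruption [7]. Layered instances that are revealed gradually are standard in parallel optimization [15], [16], and combination locks are standard in reinforcement learning. The new ingredients are a linear SEM in which per-node deviations conceal every layer despite full observation, and a multiscale argument that gives the product law with its sharp constant.

**Notations.** Throughout, $d\ge2$, $T\ge4$, $1\le C<T$ and $1\le K\le T$. We write $x_+=\max\{x,0\}$ and
$$\Lambda\triangleq L\ln(2d),\qquad S\triangleq\ln(T/C),\qquad P\triangleq dL\ln(eT),\qquad \xi\triangleq c_0\ln P,$$
where $c_0$ is a sufficiently large absolute constant. The symbol $\mathrm{poly}$ denotes a factor of at most $P^{\mathcal O(1)}$.

## II. Causal Bandit Model

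**Causal graphical model.** A known directed acyclic graph on $\{1,\dots,N\}$ has in-degree at most $d$ and no directed path longer than $L$. Node $N$ is the reward node. The graph is a *tree* if every other node has exactly one child. The *hierarchical graph* $\mathcal H$ is the complete $d$-ary tree of depth $L$, as in the experiments of [1].

The noise variables satisfy $|\epsilon_i|\le1$ and have known means $\nu_i$. They are independent across nodes and i.i.d. across rounds. An instance is *noiseless* if $\epsilon_i=\nu_i$ for all $i$. Rewards can be of order $d^{L/2}$, as in the lower bound of [2].

**Intervention model.** Node $i$ has an unknown observational column $b_i^0$ and an unknown interventional column $b_i^1$. Both are indexed by its parents $\mathrm{pa}(i)$ and have Euclidean norm at most one. Under the intervention $a\in\{0,1\}^N$, the nominal model is
$$X_i=\langle b_i^{a_i},X_{\mathrm{pa}(i)}\rangle+\epsilon_i .$$

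**Causal bandit model.** Let $\mu_a$ be the nominal mean of $X_N$ under $a$, and let $\mu^*=\max_a\mu_a$. In round $t$ the learner plays $a(t)$ and observes all of $X(t)$. As in [1],
$$\mathbb E[R(T)]\triangleq T\mu^*-\sum_{t=1}^T\mathbb E[X_N(t)].$$

**Staged policies.** A *$K$-stage policy* divides the horizon into at most $K$ stages. At the start of a stage, it uses its random seed and all past observations to commit to a *plan*, which specifies an intervention for each remaining round. It may end the stage after any round, based on everything it has seen. This covers fixed batches, adaptive batches and rarely switching algorithms. We denote the minimax regret of $K$-stage policies on $\mathcal H$ by $R_K^*$.

## III. Temporal Model Fluctuations

In round $t$, node $i$ uses an actual column $D_i(t,a(t),X_{\mathrm{pa}(i)}(t))$ in place of its nominal column. The functions $D_i$ are unknown, are fixed in advance, and take values in the unit ball. They satisfy
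$$\max_i\sum_{t=1}^Tc_i(t)\le C,\qquad c_i(t)\triangleq\sup_{a,x}\|D_i(t,a,x)-b_i^{a_i}\|. \tag{1}$$
The learner knows $C$.

In a noiseless instance, $X(t)$ is determined by $t$ and $a(t)$. The actual weights are then a fixed function of the round and the intervention, with aggregate deviation at most $C$ in the sense of [1]. Among our lower bounds, only Theorem 5 needs the dependence on $x$. The upper bounds allow it.

## IV. Pipe-LCB Algorithm

In this section the graph is a tree. The *height* $h(i)$ is $L$ minus the distance from $i$ to $N$. The *subtree* of $i$ consists of $i$ and its ancestors. We normalize $Y_i\triangleq d^{-h(i)/2}X_i$ and let $f_i(a)$ be the nominal mean of $Y_i$.

**Algorithm overview.** A *pass* works from height $0$ to the reward node, learning how to maximize and minimize the nodes at successive heights. Climbing $k$ levels in one stage of $n$ rounds costs an error of about $(2d)^{k/2}C/n$. A pass can therefore take longer steps as the stages grow. The algorithm starts a new, more accurate pass in every stage and runs the passes concurrently.

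**Tables.** A *table at height $h$* stores, for each node $j$ of height $h$, two interventions $a_j^+$ and $a_j^-$ on its subtree. It is *$\delta$-accurate* if, for all such $j$,
$$\mathbb E f_j(a_j^+)\ge\max_af_j(a)-\delta,\qquad \mathbb E f_j(a_j^-)\le\min_af_j(a)+\delta .$$
Any table at height $0$ is $0$-accurate.

**Robust estimation.** A *climb* turns a table at height $h$ into a table at height $h+k$. Let $z$ assign a sign to every node with height in $[h,h+k]$. Define the intervention $a(z)$ as follows:

- The subtree of a node $j$ of height $h$ uses $a_j^{z_j}$.
- A node $j$ with height in $(h,h+k]$ uses $a_j=(1+z_j)/2$.
- Higher nodes use $a_j=0$.

In a stage of $n$ rounds, each round is independently assigned to the climb with probability $\pi$. An assigned round plays $a(z(t))$ for a fresh uniform $z(t)$.

For a node $i$ of height $h+k$, let $\mathcal S_i$ be the family of sets of nodes that have height at least $h$ and lie on a single path ending at $i$. With $\chi_E(z)=\prod_{j\in E}z_j$, set
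$$\widehat F_i(z)\triangleq\sum_{E\in\mathcal S_i}\Big(\frac1{\pi n}\sum_{t\text{ assigned}}Y_i(t)\chi_E(z(t))\Big)\chi_E(z). \tag{2}$$
The new entries $a_i^+$ and $a_i^-$ are the restrictions of $a(z)$ to the subtree of $i$, at a maximizer and a minimizer of $\widehat F_i$.

> **Algorithm 1: Pipe-LCB**
>
> Set $\tau=S/K$, $m=\lceil\sqrt{\Lambda/\tau}\rceil$ and $A=e^{(m+1)\tau}$. For $q=1,2,\dots$, run a stage of $n_q=\lceil Ce^{q\tau}\rceil$ rounds as follows, stopping at round $T$.
>
> 1. Start pass $q-1$ with a table at height $0$.
> 2. Let every unfinished pass $j$ climb $\lceil 2(q-j)\tau/\ln(2d)\rceil$ levels, or to height $L$ if that is closer.
> 3. Assign each round to at most one climb, each with probability $\pi_q=\min\{1,AC/n_q\}/L$.
> 4. In unassigned rounds, play the entry $a_N^+$ of pass $q-m-1$. If $q\le m$, play arbitrarily.

Every climb gains at least one level, so at most $L$ passes are active at once. Every pass finishes within $m$ stages, because $m(m+1)\tau\ge\Lambda$. Finally, $n_K=T$, so there are at most $K$ stages.

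## V. Regret Analysis

We begin with the accuracy of one climb and the regret bound it yields.

**Lemma 1 (Accuracy of a climb).** *Let $M=2(2d)^k$. A climb of $k\ge1$ levels turns a $\delta$-accurate table into a table with accuracy*
$$\delta+8\sqrt M\Big(\frac{LC}{n}+\sqrt{\frac M{\pi n}}\Big).$$

**Theorem 2 (Regret upper bound).** *On every tree, if $C\ge T^{3/4}$, then Pipe-LCB satisfies*
$$\mathbb E[R(T)]\le108\,dL^2K\cdot d^{L/2}C\,\exp\Big(\sqrt{\frac{\Lambda S}K}+\frac{2S}K\Big).$$

*Proof.* See Appendix B for both statements.

Our main result shows that the term $\sqrt{\Lambda S/K}$ cannot be avoided. It does not require $C\ge T^{3/4}$.

**Theorem 3 (Regret lower bound).** *Let $\alpha\ge0$. Suppose that a $K$-stage policy has $\mathbb E[R(T)]\le e^\alpha d^{L/2}C$ on every noiseless instance on $\mathcal H$. Then, for every $\zeta\in[\xi,\Lambda]$,*
$$K-1\ \ge\ (S-\alpha-\xi)\,\max\Big\{\frac1{\alpha+\xi},\ \Big(1-\frac\xi\zeta\Big)\frac{\Lambda-\zeta}{(\alpha+\zeta)^2}\Big\}.$$

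*Proof.* See Appendices C and D.

The first term in the maximum is a geometric-grid bound of the kind familiar from batched bandits. The second term is the new one, and its source is as follows.

Until the learner knows the signs along a block of levels, a signal passing through the block largely cancels. In round $t$, a deviation of size about $C/t$ erases what remains, so later nodes reveal nothing. A signal of size $e^{-y}$ must be traced through the whole graph by time $Ce^{y+\alpha}$, or it causes too much regret. A stage that ends at time $Ce^{y+x}$ traces it through only a fraction $2x/\Lambda$ of the depth. Summed over scales with $0\le x\le\alpha$, one stage completes about $\alpha^2/\Lambda$ traversals. The instance contains about $S$ scales, and each needs a full traversal.

**Corollary 4 (Sharp trade-off).** *Let $C\ge T^{3/4}$.*

*(i) Put $\Phi=\sqrt{\Lambda S/K}$. Along any sequence of parameters with $\xi=o(\Phi)$ and $\Phi=o(\min\{\Lambda,S\})$,*
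$$R_K^*=d^{L/2}\,C\,e^{(1+o(1))\Phi}.$$

*(ii) If $\Lambda\ge4\xi$ and $\xi\le\alpha\le S/4$, then the least $K$ with $R_K^*\le e^\alpha d^{L/2}C$ is $\Theta\big(\frac S\alpha(1+\frac\Lambda\alpha)\big)$.*

*Both lower bounds also hold for $C<T^{3/4}$.*

*Proof.* See Appendix E.

For example, fix $d$, let $T=d^{4L}$ and $C=d^{3L}$, and let $L$ grow.

- For fixed $K$, Theorem 3 with $\alpha=S/(2\sqrt K)$ and $\zeta=\sqrt{\xi S}$ gives $R_K^*\ge d^{\frac L2(1+1/\sqrt K)}C$ for large $L$.
- With $\mathcal O(\ln T)$ stages, as in a doubling schedule, the regret still exceeds $d^{L/2}C$ by a factor $e^{\Omega(\sqrt L)}$.
- Reducing this factor to a polynomial in $L$ takes $\Theta(L^2/\ln^2L)$ stages.

The analysis in [1] uses a lower bound $\kappa_{\min}$ on the second-moment matrices of the parent vectors. The next result shows that such a bound does not remove the obstruction.

**Theorem 5 (Nondegenerate noise).** *Let $\alpha\ge0$. Suppose that a $K$-stage policy has $\mathbb E[R(T)]\le e^\alpha d^{L/2}C$ on every instance on $\mathcal H$ in which each $\epsilon_i$ is uniform on an interval of length one. Then, for every $s\in[0,S]$,*
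$$K-1\ \ge\ \frac{(s-\alpha-\xi)\,(L\ln d-2s-\xi)_+}{(\alpha+\xi)^2}.$$

*Proof.* See Appendix D.

Under any fixed intervention in these instances, the parents of a node are independent and have variance at least $1/12$. Hence $\kappa_{\min}\ge1/12$.

Finally, suppose that the policy only has to recommend an intervention $\hat a$ after round $T$. Let $\mathrm{err}_K$ be the minimax value of $\mathbb E[\mu^*-\mu_{\hat a}]$ over $K$-stage policies on $\mathcal H$.

**Theorem 6 (Identification).** *If $\Lambda\ge\xi$ and $C\ge T^{3/4}$, then, up to $\mathrm{poly}$ factors,*
$$\mathrm{err}_K=d^{L/2}\min\Big\{1,\ (2d)^{L/(2K)}\,\frac CT\Big\}.$$
*The lower bound also holds for $C<T^{3/4}$.*

*Proof.* See Appendix E.

The exponent of $d$ in the coefficient of $C/T$ is $\frac L2(1+\frac1K)$. It runs from $L$ for a non-adaptive design to $L/2$ for a fully sequential one. These are the leading exponents of the upper and lower bounds in [1].

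## VI. Conclusion

The deviation cost in robust linear CBs can be brought near $d^{L/2}C$ only with a number of stages that grows as the product of the depth and the log-horizon. The lower bounds hold on the hierarchical graph, and hence in the worst case over graphs with parameters $d$ and $L$. We have proved that they are tight only for trees with $C\ge T^{3/4}$. Whether other graphs or smaller budgets require still more stages is not settled here.

## Appendix A. Additional Notations

On a tree, the normalized variables satisfy
$$Y_i=d^{-1/2}\langle D_i,Y_{\mathrm{pa}(i)}\rangle+d^{-h(i)/2}\epsilon_i .$$
The coefficient vector $d^{-1/2}D_i$ has $\ell_1$-norm at most one, and so does its nominal counterpart. Therefore $|Y_i|\le\sum_{h\ge0}d^{-h/2}<4$.

Let $f_i(t,a)$ be the actual mean of $Y_i$ when $a$ is played in round $t$. Then
$$|f_i(t,a)-f_i(a)|\le4c_i(t)+\sum_{j\in\mathrm{pa}(i)}d^{-1/2}\big|(b_i^{a_i})_j\big|\,|f_j(t,a)-f_j(a)| .$$
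Summing over $t$ and inducting on the height gives, for every fixed $a$,
$$\sum_{t=1}^T|f_i(t,a)-f_i(a)|\le4LC. \tag{3}$$

## Appendix B. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Fix a node $i$ of height $h+k$ and put $F_i(z)=f_i(a(z))$.

*Loss from the old table.* Take a maximizer of $f_i$ and keep its choices above height $h$. With these choices, $f_i$ is an affine function of $(f_j)_{h(j)=h}$. Its coefficients are deterministic and have $\ell_1$-norm at most one. Taking $z_j$ to be the sign of the coefficient of $f_j$ shows that
$$\mathbb E\max_zF_i(z)\ge\max_af_i(a)-\delta. \tag{4}$$

*Fourier support.* Unrolling the SEM down to height $h$ writes $F_i$ as a sum of terms, each depending only on the signs along one path to $i$. Thus $F_i$ lies in the span of $\{\chi_E:E\in\mathcal S_i\}$. A nonempty $E\in\mathcal S_i$ is determined by its lowest node, at some distance $q\le k$ from $i$, and a subset of the $q$ nodes after it. Hence
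$$|\mathcal S_i|\le1+\sum_{q=0}^k(2d)^q\le M .$$

*Estimation error.* Condition on the earlier stages. The coefficients in (2) are unbiased for the Fourier coefficients of $\bar F_i(z)=\frac1n\sum_tf_i(t,a(z))$, where the sum is over the stage. The rounds are independent, so each coefficient has variance at most $16/(\pi n)$. By (3), $\|\bar F_i-F_i\|_\infty\le4LC/n$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\mathbb E\|\widehat F_i-F_i\|_\infty\le\sqrt M\Big(\frac{4LC}n+\sqrt{\frac{16M}{\pi n}}\Big).$$
Maximizing $\widehat F_i$ in place of $F_i$ loses at most twice this amount. Together with (4), this proves the claim for $a_i^+$. The argument for $a_i^-$ is symmetric. ∎

**Proof of Theorem 2.** We measure regret in units of $d^{L/2}$, so a round costs at most $8$. Note that $A\le\exp(\sqrt{\Lambda S/K}+2S/K)$. If $A>T/C$, the trivial bound $8T$ suffices.

Otherwise, $C\ge T^{3/4}$ gives $A^2T\le C^2$ and $AT^2\le C^3$. Hence $A^2/\min\{n,AC\}\le C^2/n^2$ for all $n\le T$.

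Consider the climb of pass $j$ in stage $q$. It has $M\le4de^{2(q-j)\tau}\le4dA^2$, so $\sqrt{M/(\pi_qn_q)}\le2\sqrt{dL}\,C/n_q$. By Lemma 1, it adds at most
$$8\cdot2\sqrt d\,e^{(q-j)\tau}\cdot3L\sqrt d\,e^{-q\tau}=48dL\,e^{-j\tau}$$
to the error. A pass has at most $L$ climbs, so the final table of pass $j$ is $48dL^2e^{-j\tau}$-accurate.

A stage $q\le m$ costs at most $8n_q\le16AC$. In a stage $q>m$, the expected cost has three parts:

- The assigned rounds cost at most $8L\pi_qn_q\le8AC$.
- The nominal loss in the other rounds is at most $n_q\cdot48dL^2e^{-(q-m-1)\tau}\le96dL^2AC$.
- Those rounds all play one intervention, so by (3) the deviations add at most $4LC$.

Each stage therefore costs at most $108dL^2AC$. ∎

## Appendix C. The Hard Instances

We build a noiseless family and a noisy family on $\mathcal H$. In the noisy family, $\epsilon_i-\nu_i$ is uniform on $[-\frac12,\frac12]$.

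**Constants.** Let $r$ and $u$ be the least integers with $d^r\ge4L$ and $d^u\ge S+2$. Put
$$\rho=1-2d^{-r},\qquad \ell=\ln(8NLT^3),\qquad \Gamma=6\ell\sqrt L,$$
$$\theta=\frac1{16L\sqrt d\,\ln(eT)},\qquad \eta_y=\frac{\theta}{2\Gamma}e^{-y},\qquad \eta_*=\eta_{\lceil S\rceil}.$$
Since $N\le2d^L$, each of $d^r$, $d^u$, $\ell$, $\Gamma$ and $1/\eta_0$ is $\mathrm{poly}$.

The free parameters are integers $k\ge r$ and $J\ge0$ such that $h_0\triangleq L-u-Jk\ge r$. Then $J+1\le L$, so $\rho^{J+1}\ge1/2$. Define

- in the noiseless family, $2\gamma=k\ln d+(k-r)\ln2$ and $w=0$;
- in the noisy family, $2\gamma=k\ln d$ and $w=\sqrt{L\ell d^{1-h_0}}$.

We require
$$w\le\eta_*/(16L\ell). \tag{5}$$

**Node types.** Only nodes of height $0$ have nonzero noise means. Let $v=d^{-1/2}(1,\dots,1)$. Every other node has one of three types.

- A *relay* has $b^0=b^1=v$. In normalized units it averages its parents.
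- A *lock* with key $\kappa\in\{0,1\}$ has $b^\kappa=v$ and $b^{1-\kappa}=0$. It is *open* when $a_i=\kappa$.
- A *gate* with sign $\sigma\in\{\pm1\}$ has $b^0=\sigma v$ and $b^1=-\sigma v$.

A *constant subtree of value $x$* consists of relays, and of nodes of height $0$ with mean $x$. Its top node has normalized mean $x$.

**Layout.** A gate of *layer* $j\in\{0,\dots,J\}$ and *amplitude* $\eta$ has height $h_0+jk$. Its subtree is defined recursively.

1. Its ancestors at distances $1,\dots,r-1$ are relays.
2. Two of its $d^r$ ancestors at distance $r$, reached through different parents, are tops of constant subtrees of values $+\frac12$ and $-\frac12$. We call them *carriers*.
3. If $j=0$, the other ancestors at distance $r$ are tops of constant subtrees of value $\eta$.
4. If $j\ge1$, then outside the carriers' subtrees, the ancestors at distances $r,\dots,k-1$ are locks in the noiseless family and relays in the noisy family. The $\rho d^k$ ancestors at distance $k$ outside those subtrees are gates of layer $j-1$ and amplitude $\eta$.

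For each $y\in\{0,\dots,\lceil S\rceil\}$, one node of height $L-u$ is a gate of layer $J$ and amplitude $\eta_y$. Its subtree is *gadget $y$*. The other nodes of that height are tops of constant subtrees of value $0$, and all higher nodes are relays.

All signs and keys are independent and uniform, and the learner may know everything else. Within a gadget, $\omega_j$ denotes the signs of layer $j$ together with the keys between layers $j$ and $j+1$.

**Deviations.** Only gates deviate. Let $c(t)=C/(t\ln(eT))$. A gate with nominal column $b$ and parent vector $x\ne0$ uses the column
$$b-\frac{\langle b,x\rangle}{\|x\|^2}\,x\qquad\text{if }|\langle b,x\rangle|\le c(t)\|x\|. \tag{6}$$
In all other cases it uses $b$. The column in (6) is a projection of $b$, so it lies in the unit ball, and it is within $c(t)$ of $b$. Since $\sum_tc(t)\le C$, the budget (1) holds.

**Inputs and outputs.** The *input* $I_g$ of a gate $g$ is the average of $Y$ over its parents. Its *output* is $V_g=Y_g-d^{-h(g)/2}\epsilon_g$. Thus $V_g=0$ when (6) applies, and $V_g=\sigma_g(-1)^{a_g}I_g$ otherwise.

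The two carriers cancel in the input, so
$$I_g=\rho\eta+W_g\quad(j=0),\qquad I_g=d^{-k}\sum_{g'}o_{g'}V_{g'}+W_g\quad(j\ge1). \tag{7}$$
Here $g'$ ranges over the gates of layer $j-1$ in the subtree of $g$. The indicator $o_{g'}$ equals one when all locks between $g'$ and $g$ are open, and $W_g$ collects the centered noise.

Let $p$ be the parent of $g$ through which the positive carrier is reached. Similarly,
$$Y_p=\tfrac12d^{1-r}+I'_g+W'_g, \tag{8}$$
where $W_g'$ is centered noise, $|I_g'|\le\eta$ if $j=0$, and $|I_g'|\le\max_{g'}|V_{g'}|$ if $j\geq 1$.

In the noiseless family, $W_g=W_g'=0$. In the noisy family, both are fixed linear combinations of the variables $\epsilon_i-\nu_i$. Each height contributes at most $d^{1-h(g)}$ to the sum of their squared coefficients. Let $\mathcal N$ be the event that $|W_g|,|W_g'|\le w$ for all gates and rounds. It depends only on the noise, and Hoeffding's inequality gives
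$$\mathbb P(\mathcal N^c)\le4NTe^{-\ell}\le1/(2T).$$

**Lemma 7 (Small inputs are erased).** *On $\mathcal N$, under any intervention in any round $t$, a gate of layer $j$ and amplitude $\eta$ satisfies*
$$|V_g|\le|I_g|\le\rho^{j+1}\eta+(j+1)w\le2\eta .$$
*Moreover, $V_g=0$ whenever $|I_g|\le\theta C/t$.*

*Proof.* The first claim follows from (5) and (7) by induction on $j$. It implies $|I_g'|+|W_g'|\le2\eta\le1/(16L)$. Since $d^{r-1}<4L$, equation (8) gives $Y_p\ge1/(16L)$.

In normalized units, the condition in (6) reads $\sqrt d\,|I_g|\le c(t)\|Y_{\mathrm{pa}(g)}\|$. It therefore holds when $|I_g|\le c(t)/(16L\sqrt d)=\theta C/t$. ∎

**Lemma 8 (Attenuation).** *Fix a round, an intervention, a noise realization in $\mathcal N$, and a gadget of amplitude $\eta$. Fix layers $j_0\le j$, a gate $g$ of layer $j$, and the values of $\omega_0,\dots,\omega_{j_0-1}$. With probability at least $1-3e^{-\ell}$ over $\omega_{j_0},\dots,\omega_J$,*
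$$|I_g|\le\Gamma\eta\,e^{-\gamma(j-j_0)}+\eta_*/8. \tag{9}$$

*Proof.* For a node $i$, let $Q_i$ count the gates of layer $j_0$ joined to $i$ by a path whose locks are all open. A gate of layer $j_0$ has $Q_i=1$. Put $n=k(j-j_0)$.

*Step 1: the keys.* Under the fixed intervention, the locks are open independently with probability $1/2$. Let $m_q=d^q2^{-l_q}$, where $l_q$ counts the lock levels among the first $q$ levels above layer $j_0$. Then $m_q$ is nondecreasing, and $m_nd^{-2n}=e^{-2\gamma(j-j_0)}$.

Put $\lambda=1/(2Lm_n)$. Let $\phi_q$ be the maximum of $\ln\mathbb Ee^{\lambda Q_i}$ over nodes $q$ levels above layer $j_0$, so that $\phi_0=\lambda$. Write $x=d\phi_q$. If level $q+1$ has no locks, then $\phi_{q+1}\le x$. If it is a lock level, then
$$\phi_{q+1}\le\ln\frac{1+e^x}2\le\frac x2\Big(1+\frac x4\Big).$$
By induction, $\phi_q\le\lambda m_q(1+\frac1{2L})^q\le2\lambda m_q$ for $q\le n$. Indeed, at a lock level the induction hypothesis gives $x\le4\lambda m_{q+1}\le2/L$.

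Hence $\phi_n\le1$. By Markov's inequality, $Q_g\le4L\ell m_n$ with probability at least $1-e^{-\ell}$.

*Step 2: the signs.* Condition on the keys. We claim that, for all real $\lambda$,
$$\mathbb E\cosh(\lambda I_g)\le e^{\lambda^2s_g^2/2},\qquad s_g^2\triangleq4\eta^2d^{-2k(j-j_0)}Q_g+2w^2 .$$
For $j=j_0$, this follows from $|I_g|\le2\eta$.

For $j>j_0$, the outputs $V_{g'}$ in (7) depend on disjoint sets of signs, so they are independent. Each is symmetric, because flipping $\sigma_{g'}$ negates it without affecting the condition in (6). Using $|V_{g'}|\le|I_{g'}|$ and the induction hypothesis,
$$\mathbb E\cosh(\lambda I_g)=\cosh(\lambda W_g)\prod_{g'}\mathbb E\cosh(\lambda d^{-k}o_{g'}V_{g'})\le\exp\Big(\frac{\lambda^2}2\Big(w^2+d^{-2k}\sum_{g'}o_{g'}s_{g'}^2\Big)\Big).$$
The claim follows because $Q_g=\sum_{g'}o_{g'}Q_{g'}$ and $2d^{-k}\le1$.

Consequently $|I_g|\le s_g\sqrt{2\ell}$ with probability at least $1-2e^{-\ell}$. On the event of Step 1,
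$$s_g\sqrt{2\ell}\le\sqrt{32L}\,\ell\,\eta\,e^{-\gamma(j-j_0)}+2w\sqrt\ell .$$
By (5), this implies (9). ∎

The *frontier* of a gadget after round $t$ is the least $j_0\in\{0,\dots,J+1\}$ such that all its gates of layers at least $j_0$ have had zero output so far. It starts at $0$. Define
$$x_y(t)\triangleq\big\lceil(\ln(t/C)-y)_+/\gamma\big\rceil .$$

**Lemma 9 (Progress in one stage).** *For every staged policy there is an event $\mathcal E\subseteq\mathcal N$ of probability at least $1-1/T$ on which the following holds. If gadget $y$ has frontier $j_0\le J$ at the start of a stage, then for every round $t$ of that stage:*

*(a) its frontier after round $t$ is at most $j_0+x_y(t)$;*

*(b) if $j_0<J$ and $\gamma\ge\ln(8\Gamma)$, its top gate has output at most $\eta_y/4$.*

*Proof.* For each gadget and each $j_0\le J$, consider an auxiliary run with the same seed, noise, signs and keys. In this run, the outputs of that gadget's gates in layers at least $j_0$ are forced to zero.

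The observations in the auxiliary run do not depend on $\omega_{j_0},\dots,\omega_J$. Those signs are never used, and any locks above layer $j_0$ receive only zeros. Hence the plans made in this run do not depend on these variables either.

These plans contain at most $T^2$ pairs $(t,a)$. For each pair, apply Lemma 8 to the inputs that $a$ would produce in round $t$ of the true instance. There are at most $NL$ choices of a gate and an index $j_0$. By a union bound, $\mathcal N$ and all the resulting inequalities (9) hold except with probability
$$\frac1{2T}+3NLT^2e^{-\ell}\le\frac1T .$$
Call this event $\mathcal E$.

Suppose that the frontier is $j_0$ when a stage of the true run starts. The true run and the corresponding auxiliary run have then coincided so far, so they choose the same plan. On $\mathcal E$, inequality (9) therefore holds throughout the stage for all gates of layers $j\ge j_0$.

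If $j\ge j_0+x_y(t)$, each of the two terms in (9) is at most $\theta C/(2t)$. Lemma 7 then gives (a). Under the hypotheses of (b), inequality (9) bounds the input of the top gate by $\eta_y/8+\eta_*/8\le\eta_y/4$. ∎

*Remark.* The model in [1] asks that $b_i^0\ne b_i^1$. To meet this, multiply $b^1$ at every relay by $1-\iota$ for a sufficiently small $\iota>0$. For a fixed intervention and noise realization, this only shrinks the coefficients in (7) and (8) and shifts $W_g$ and $W_g'$ by arbitrarily small constants. The arguments have enough slack to absorb this.

## Appendix D. Proofs of Theorems 3 and 5

**Lemma 10 (Counting stages).** *Consider either family with $J\ge1$ and $\gamma\ge\ln(8\Gamma)$. Suppose that a $K$-stage policy has regret at most $e^\alpha d^{L/2}C$ on all its members, where $\alpha\ge0$. Put $\beta=\alpha+\ln(100d^u/\eta_0)$. Then*
$$K-1\ge(S-\beta)\max\Big\{\frac1{\beta+1},\ \frac{2J\gamma}{(\beta+\gamma+1)^2}\Big\}. \tag{10}$$

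*Proof.* Suppose that (10) fails. In particular, $\beta<S$.

*Step 1: some scale is neglected.* On any sample path, let $t_1,t_2,\dots$ be the final rounds of all stages except the last. There are at most $K-1$ of them. For each integer $y\in[0,S-\beta]$, put
$$T_y=Ce^{y+\beta}\le T,\qquad Z_y=\sum_{q:\,t_q\le T_y}x_y(t_q).$$
There are more than $S-\beta$ such integers.

A given $t_q$ contributes to $Z_y$ only if $0<\ln(t_q/C)-y\le\beta$. This holds for at most $\beta+1$ values of $y$. Each contribution is at most $(\ln(t_q/C)-y+\gamma)/\gamma$, and these numerators lie in $(0,\beta+\gamma]$ with unit spacing. The total contribution of $t_q$ is therefore at most
$$\frac1\gamma\int_0^{\beta+\gamma+1}x\,dx=\frac{(\beta+\gamma+1)^2}{2\gamma}.$$
If every $Z_y$ were at least $J$, these two counts would give (10). Hence $Z_{y^*}<J$ for some $y^*$, which may depend on the sample path.

*Step 2: the neglected scale causes regret.* Let $V_y(t)$ be the output of the top gate of gadget $y$. Opening all locks and giving every gate the column $+v$ shows that $\mu^*\ge d^{L/2-u}\sum_y\rho^{J+1}\eta_y$. The regret, averaged over the family, is thus at least $d^{L/2}\,\mathbb E\,\Xi$, where
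$$\Xi\triangleq d^{-u}\sum_{t=1}^T\sum_y\big(\rho^{J+1}\eta_y-V_y(t)\big).$$
We always have $\Xi\ge-4T$. On $\mathcal E$, Lemma 7 bounds every summand below by $-Lw$, and $TLw\le T\eta_*\le C$.

By Lemma 9(a), on $\mathcal E$ every stage that meets $[1,T_{y^*}]$ starts with the frontier of gadget $y^*$ at most $Z_{y^*}<J$. By Lemma 9(b), the summand of that gadget is then at least $\eta_{y^*}/4$ in each of $\lfloor T_{y^*}\rfloor\ge T_{y^*}/2$ rounds.

Since $T_y\eta_y=\eta_0Ce^\beta$ for every $y$, we obtain
$$\mathbb E\,\Xi\ge\frac12\cdot\frac{d^{-u}\eta_0Ce^\beta}8-C-4\ge(6.25\,e^\alpha-5)\,C>e^\alpha C .$$
Some member of the family therefore violates the assumed regret bound. ∎

**Proof of Theorem 3.** Take $c_0$ large enough that each of
$$1+\ln(100d^u/\eta_0),\qquad(u+r+1)\ln(2d),\qquad\ln(8\Gamma)$$
is at most $\xi/6$. Use the noiseless family with
$$k=\Big\lfloor\frac{\zeta}{2\ln(2d)}\Big\rfloor,\qquad J=\Big\lfloor\frac{L-u-r}k\Big\rfloor .$$
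Then $\zeta/3\le k\ln(2d)\le\zeta/2$, so $k\ge r$. Also,
$$2\gamma=k\ln(2d)-r\ln2\ge\zeta/2-\xi/6\ge\xi/3,$$
so $\gamma\ge\ln(8\Gamma)$. Next,
$$Jk\ln(2d)\ge\Lambda-\xi/6-\zeta/2>\Lambda-\zeta\ge0,$$
so $J\ge1$ and Lemma 10 applies. Finally,
$$2J\gamma=Jk\ln(2d)\Big(1-\frac{r\ln2}{k\ln(2d)}\Big)\ge(\Lambda-\zeta)\Big(1-\frac\xi\zeta\Big).$$
Since $\gamma\le\zeta/4$, we have $\beta+1\le\alpha+\xi$ and $\beta+\gamma+1\le\alpha+\zeta$. Substituting into (10) proves the theorem when $S>\alpha+\xi$. Otherwise the claim is trivial. ∎

**Proof of Theorem 5.** First let $s=S$, and use the noisy family. Let $k$ be the least integer with $k\ge r$ and $\frac k2\ln d\ge\ln(8\Gamma)$. Then $\gamma=\mathcal O(\ln P)$.

Let $h_*$ be the least value of $h_0\ge r$ that satisfies (5). Then $h_*\ln d\le2S+\mathcal O(\ln P)$. The choice $J=\lfloor(L-u-h_*)/k\rfloor$ gives $h_0\ge h_*$ and
$$2J\gamma=Jk\ln d\ge L\ln d-2S-\mathcal O(\ln P).$$
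Whenever the claimed bound is positive, $J\ge1$, and Lemma 10 proves it.

For $s<S$, we may assume $s>\xi$. Apply the preceding argument to the first $T'=\lceil Ce^s\rceil$ rounds, with no deviations afterward. Later rounds have nonnegative expected regret, so the assumed bound also holds at time $T'$. Since $s\le\ln(T'/C)\le s+1$, enlarging $c_0$ completes the proof. ∎

## Appendix E. Proofs of Corollary 4 and Theorem 6

**Proof of Corollary 4.** (i) We have $S/K=\Phi^2/\Lambda=o(\Phi)$, and eventually $K\le\Lambda S=\mathrm{poly}$. Theorem 2 gives the upper bound.

For the lower bound, fix $\varepsilon\in(0,1)$. If the regret were at most $e^{(1-\varepsilon)\Phi}d^{L/2}C$, Theorem 3 with $\zeta=\sqrt{\xi\Phi}$ would give $K\ge(1-o(1))K/(1-\varepsilon)^2$. This is eventually false.

(ii) Theorem 3 with $\zeta=2\xi$ gives $K\ge\frac S2\max\{\frac1{2\alpha},\frac\Lambda{36\alpha^2}\}$.

Conversely, take $K=\lceil9\Lambda S/\alpha^2+6S/\alpha\rceil$ in Algorithm 1. The proof of Theorem 2 does not use $K\le T$. Each of $\sqrt{\Lambda S/K}$, $2S/K$ and $\ln(108dL^2K)$ is at most $\alpha/3$. For the last of these, we use $K=\mathrm{poly}$ and $\alpha\ge\xi$. ∎

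**Proof of Theorem 6.** *Upper bound.* Put $A=(2d)^{L/(2K)}$. If $A>T/C$, the trivial bound $8d^{L/2}$ suffices.

Otherwise, run one pass over $K'=\min\{K,L\}$ stages of $\lfloor T/K'\rfloor$ rounds each. Use $\pi=1$ and climbs of at most $\lceil L/K'\rceil$ levels, so that $M\le4dA^2$. Lemma 1 bounds the normalized error by $\mathrm{poly}\cdot A\,(C/T+A/\sqrt T)$. It remains to note that $A/\sqrt T\le\sqrt T/C\le C/T$.

*Lower bound.* Use the noiseless family, and let $k'=\lfloor(L-u-r)/K\rfloor$. The assumption $\Lambda\ge\xi$ ensures that $L\ge u+r$.

- If $k'\ge r$, take $k=k'$, $J=K$ and $y=\lceil(S-\gamma)_+\rceil$. Then $x_y(t)\le1$ for all $t\le T$, and $e^\gamma\ge A/\mathrm{poly}$.
- If $k'<r$, then $L/K<u+2r$, so $A=\mathrm{poly}$. Take $k=r$, $J=0$ and $y=\lceil S\rceil$. Then $x_y(t)=0$ for all $t\le T$.

In both cases $\eta_y\ge\min\{1,AC/T\}/\mathrm{poly}$. By Lemma 9(a), on $\mathcal E$ the frontier of gadget $y$ is at most $J$ after round $T$. On $\mathcal E$, the recommendation $\hat a$ thus equals the recommendation $\hat a'$ of the auxiliary run with $j_0=J$. The latter does not depend on the sign of the top gate.

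Flipping that sign negates the gadget's nominal output. So, with probability at least $1/2$, its nominal output under $\hat a'$ is at most $0$. Its maximum is $\rho^{J+1}\eta_y\ge\eta_y/2$, and all gadgets can be maximized simultaneously. Hence
$$\mathbb E[\mu^*-\mu_{\hat a}]\ge\Big(\frac12-\frac1T\Big)d^{L/2-u}\,\frac{\eta_y}2\ge\frac{d^{L/2}\min\{1,AC/T\}}{\mathrm{poly}} .\qquad∎$$
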